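# Necessary and sufficient conditions for variable-selection consistency of linear quantile regression by validation set approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Check loss; Cross-validation; Model selection; Nonregular quantile regression; Regression rank scores

## Abstract

We determine when the validation set approach selects the true linear quantile regression model. The errors may be heteroscedastic, and their density may vanish, diverge or oscillate at the quantile. We prove that selection is consistent in every linear coding of the covariates if and only if the validation fraction tends to one and the level sets of the check risk near the true coefficient are asymptotically dilates of one another. For errors independent of the covariates, the second condition holds for all designs exactly when the error distribution is locally a power law. It can fail for a density with only two positive values, and averaging over many splits then drives the probability of correct selection to zero. We also prove that the check loss is the only validation function that is consistent in all regular models, although infinitely many losses are minimized by the quantile. Finally, we show that validating the regression rank scores instead of the fitted coefficients removes the condition on level sets.

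## 1. Introduction

In conditional mean regression, cross-validation (CV) selects the true linear model when almost all observations are kept for validation (Shao, 1993). Versions of this result exist for generalized linear models (Feng and Yu, 2019) and expectile regression (Bousselmi and Ciuperca, 2026). Kim et al. (2025) gave one for quantile regression with the check loss $\rho_q(t)=(q-I(t<0))t$ of Koenker and Bassett (1978).

Two facts lie behind these results. A large validation set ranks fitted models by their risks (Yang, 2007), and an irrelevant variable raises the risk of a fit. The second fact comes from a quadratic expansion of the risk. In quantile regression, however, the local shape of the risk depends on the error distribution and need not be quadratic (Smirnov, 1952; Knight, 1998). The target does not determine the validation function either. Infinitely many losses are minimized by the quantile (Thomson, 1979; Gneiting, 2011), and they can rank estimated forecasts differently (Patton, 2020). A justification of check-loss validation should therefore say for which distributions it works, and whether another loss would do as well.

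This paper answers both questions by necessary and sufficient conditions. The key finding is that, up to monotone transformations, exactly one measure of estimation error never decreases when an irrelevant variable is added. This measure is the Bregman divergence of the risk taken in the opposite direction to the excess risk. CV estimates the excess risk, so it succeeds only when the two directions rank fits alike. The opposite direction can also be estimated from the data, which leads to a new validation rule.

The monotonicity of the reversed divergence is the classical Pythagorean property (Bregman, 1967; Csiszár, 1975). Our proof of its converse adapts the polygonal paths of Samuelson (1948). The step from level sets to power laws is the counterpart of a theorem of Burk (1936) on additive utilities.

## 2. Variable selection in quantile regression

We consider the model

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

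where the $(x_i,\epsilon_i)$ are independent copies of $(x,\epsilon)\in\mathbb R^p\times\mathbb R$ and $p\ge2$ is fixed. Given $x$, the error has distribution function $F(\cdot|x)$ and density $f(\cdot|x)$, with $F(0|x)=q\in(0,1)$. The true model is $M^*=\{j:\beta_j\ne0\}$. A model $M\subseteq\{1,\dots,p\}$ is over-specified if $M\supsetneq M^*$ and under-specified if $M\not\supseteq M^*$. We identify $M$ with the subspace of vectors supported on it.

The data are split at random into a training set $\mathcal C$ of size $n_c$ and a validation set $\mathcal V$ of size $n_v=n-n_c$. Let $L_c(b)$ and $L_v(b)$ be the averages of $\rho_q(y_i-x_i'b)$ over these sets. Let $\hat\beta^M$ minimize $L_c$ over $M$, taking the minimizer of least norm if there are several. The selected model $\hat M$ minimizes

$$CVS(M)=L_v(\hat\beta^M). \tag{2}$$

We write $\hat M=M^*$ when $M^*$ is the only minimizer.

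Put $\Gamma(t)=P(|\epsilon|\le t)$, and define the rate $a_m$ by $\Gamma(a_m)=m^{-1/2}$. We use the following conditions.

(C1) All moments of $x$ are finite, and $\Sigma=Exx'$ is positive definite.

(C2) There are $K\ge1$ and $t_0>0$ such that, for all $x$ and $0<|t|\le t_0$,
$$0<K^{-1}\Gamma(|t|)\le |t|f(t|x)\le K\,\Gamma(|t|).$$

(C3) $n_c\to\infty$, $n_v\to\infty$ and $\min_{j\in M^*}|\beta_j|/a_{n_c}\to\infty$.

Condition (C2) holds if $f(t|x)$ lies between two positive constants near zero, and then $a_m\asymp m^{-1/2}$. It also holds if $f(t|x)\asymp|t|^{\alpha-1}$ for some $\alpha>0$, and then $a_m\asymp m^{-1/(2\alpha)}$. It requires neither continuity of the density nor moments of the error. Condition (C3) covers every fixed $\beta$ and also allows coefficients that shrink with $n$.

The excess risk and its rescaled version are

$$R(\delta)=E\{\rho_q(\epsilon-x'\delta)-\rho_q(\epsilon)\},\qquad R_m(u)=\frac{\sqrt m}{a_m}R(a_mu).$$

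A *limit risk* $R_\infty$ is a locally uniform limit of $R_{n_c}$ along a subsequence. For a subspace $V$ and $w\in\mathbb R^p$, define

$$u_V(w)=\arg\min_{u\in V}\{R_\infty(u)-w'u\}.$$

Let $W$ and $U$ be independent $N(0,q(1-q)\Sigma)$ vectors. Lemma 2.1 gives the limits of the fits and their scores. The limit of the fits follows the approach of Knight (1998).

**Lemma 2.1.** *Suppose (C1)–(C3) hold. Every subsequence has a further subsequence along which $M^*$ is constant, $n_v/n\to\theta\in[0,1]$ and $R_{n_c}\to R_\infty$. Every limit risk is nonnegative, continuously differentiable, strictly convex and of superlinear growth. Along such a subsequence, jointly over $M\supseteq M^*$,*

$$\frac{\hat\beta^M-\beta}{a_{n_c}}\xrightarrow{d}u_M(W)$$

*and*

$$\frac{\sqrt{n_cn_v/n}}{a_{n_c}}\{CVS(M)-L_v(\beta)\}\xrightarrow{d}\sqrt\theta\,R_\infty(u_M(W))-\sqrt{1-\theta}\,U'u_M(W). \tag{3}$$

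*If $\theta=1$ and $M$ is under-specified, the left side of (3) tends to $+\infty$ in probability.*

When $\theta=1$, selection thus depends on whether $R_\infty(u_M(W))$ increases with $M$. Consider also the reversed divergence

$$D(u)=u'\nabla R_\infty(u)-R_\infty(u).$$

Before rescaling, the two quantities have similar forms. If $E_\delta$ is the event that $\epsilon$ lies between $0$ and $x'\delta$, then

$$R(\delta)=E\{|\epsilon-x'\delta|\,I(E_\delta)\},\qquad \delta'\nabla R(\delta)-R(\delta)=E\{|\epsilon|\,I(E_\delta)\}.$$

The first measures the distance to the fitted quantile, and the second the distance to the true one. Since $\nabla R_\infty(u_V(w))-w$ is orthogonal to $V$,

$$D(u_V(w))=\max_{u\in V}\{w'u-R_\infty(u)\}, \tag{4}$$

which increases with $V$.

Lemma 2.2 shows that only functions of $D$ have this property. We call $R_\infty$ *homothetic* if its level sets are dilates of one another, that is, if $R_\infty(u)=R_\infty(v)$ implies $R_\infty(\lambda u)=R_\infty(\lambda v)$ for all $\lambda>0$.

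**Lemma 2.2.** *Let $R_\infty$ be a limit risk and let $S:\mathbb R^p\to\mathbb R$ be continuous. The following are equivalent.*

*(a) $S(u_{V_1}(w))\le S(u_{V_2}(w))$ for all $w$ and all subspaces $V_1\subset V_2$.*

*(b) The inequality in (a) holds whenever $V_1$ is a line and $V_2=\mathbb R^p$.*

*(c) $S$ is a nondecreasing function of $D$.*

*For $S=R_\infty$, these statements hold if and only if $R_\infty$ is homothetic. In that case $R_\infty$ is a strictly increasing function of $D$.*

We call a selection rule *consistent for the law of $(x,\epsilon)$* if $P(\hat M=M^*)\to1$ for every $\beta$ satisfying (C3), and this remains true when $x$ is replaced by $Ax$ for any invertible matrix $A$. The two lemmas yield the main result.

**Theorem 2.3.** *Suppose (C1) and (C2) hold and $n_c,n_v\to\infty$. The validation set approach (2) is consistent for the law of $(x,\epsilon)$ if and only if $n_v/n\to1$ and every limit risk is homothetic. If either condition fails, inconsistency occurs for some fixed $A$ and $\beta$.*

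There are two common sources of homothetic limits. If $f(t|x)\sim c_\pm(x)|t|^{\alpha-1}$ as $t\to0\pm$, every limit risk is homogeneous of degree $1+\alpha$. This covers continuous positive densities, as well as jumps, zeros and poles. If $x$ is centered Gaussian and independent of $\epsilon$, the level sets are concentric similar ellipsoids for every error law in (C2).

The split can be chosen without knowing $\alpha$, which separates CV from information criteria. By (4) and the proof of Lemma 2.1, irrelevant variables lower the full-sample mean check loss by an amount of exact order $a_n/\sqrt n$. When $\alpha>1$ this dominates the Schwarz penalty of order $(\log n)/n$ (Machado, 1993). That criterion then prefers the full model to any smaller true model with probability tending to one.

## 3. The error distribution and the validation function

Throughout this section, $n_c\to\infty$ and $n_v/n\to1$.

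### 3.1. Error distribution

Let $\epsilon$ be independent of $x$, and write $G(t)=F(t)-q$. Theorem 2.3 then becomes a condition on $G$ alone.

**Theorem 3.1.** *Suppose (C2) holds and the ratio of consecutive values of $n_c$ tends to one. The validation set approach is consistent for every design satisfying (C1) if and only if*

$$\lim_{t\downarrow0}\frac{G(\lambda t)\,G(\mu t)}{G(t)\,G(\lambda\mu t)}=1\qquad\text{for all }\lambda>0,\ \mu\ne0. \tag{5}$$

Condition (5) says that at each small scale $G$ is close to a power law with the same exponent on both sides of zero. The exponent may drift slowly with the scale. For a density between two positive constants, (5) reduces to $G(\lambda t)/G(t)\to\lambda$ as $t\to0$.

One may hope that repeated splitting repairs a failure of (5). Draw $B=B_n\ge1$ training sets of size $n_c$ independently and uniformly, and let $\hat M$ minimize the average of the $B$ scores.

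**Theorem 3.2.** *For each $q$ there is a model (1) with fixed $\beta$, finitely supported $x$ satisfying (C1), and $\epsilon$ independent of $x$, that has the following properties. The error density is supported on an interval around zero and takes only two values there, both positive. For a constant $C$, every admissible sequence $n_c$ and every sequence $B$,*

$$P(\hat M=M^*)\le\frac{C}{C+B}+o(1).$$

In this example the fits are root-$n_c$ consistent, but no training size works. Correct selection has probability tending to zero when $B\to\infty$.

Kim et al. (2025) allow each observation its own continuous density $f_i$. For the $i$th observation, the density in Theorem 3.2 can be replaced by a continuous one with the same quantile and $f_i(0)=1$, at total variation cost $\eta2^{-i}$. Probabilities change by at most $\eta$, and their conditions then hold for almost every realized design. Their Theorem 2.3 therefore needs an additional condition, such as equicontinuity of the $f_i$ at the quantile.

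### 3.2. Validation function

We keep the check loss for training, but score a prediction $t$ of $y$ by a fixed function $\ell(t,y)$. We call model (1) *regular* if $\beta$ is fixed, $x$ has finite support and satisfies (C1), and each $f(\cdot|x)$ is continuous, compactly supported and positive at zero.

**Theorem 3.3.** *Let $\ell$ be locally Lipschitz on $\mathbb R^2$, and fix any sequence $B\ge1$. Validation with $\ell$ satisfies $P(\hat M=M^*)\to1$ in every regular model if and only if*

$$\ell(t,y)=c\,\rho_q(y-t)+b(y)$$

*for a constant $c>0$ and a function $b$.*

For every strictly increasing smooth $g$, the expectation of $\rho_q(g(y)-g(t))$ is minimized by the true quantile. Theorem 3.3 shows that each such loss fails at variable selection unless $g$ is affine, however many splits are used.

## 4. Variable selection by dual validation

Lemma 2.2 suggests estimating $D$ instead of the excess risk. This can be done with quantities that the quantile regression linear program already supplies. Let $\hat d^M$ be a solution of its dual,

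$$\max\Big\{\sum_{i\in\mathcal C}d_iy_i:\ d_i\in[q-1,q],\ \sum_{i\in\mathcal C}d_ix_{ij}=0\text{ for }j\in M\Big\}.$$

These are the centered regression rank scores of Gutenbrunner and Jurečková (1992). Let $\tilde\beta$ be the full-model fit on the validation set. We define the dual validation score

$$DVS(M)=\frac1{n_c}\sum_{i\in\mathcal C}\hat d_i^M\,(x_i'\tilde\beta-y_i). \tag{6}$$

If $\tilde\beta$ were equal to $\beta$, duality would give $DVS(M)=-L_c(\hat\beta^M)$ for all $M\supseteq M^*$. An over-specified model could then never score below the true one, at any sample size.

**Theorem 4.1.** *Suppose (C1)–(C3) hold and $n_v/n\to1$. Then the model $\hat M$ minimizing (6) satisfies*

$$\lim_{n\to\infty}P(\hat M=M^*)=1.$$

No condition on the level sets is needed, so the rule succeeds in the example of Theorem 3.2. It costs one extra fit and uses no penalty or density estimate. Because $n/n_c$ may diverge arbitrarily slowly, a suitable split detects any coefficients that are large relative to the full-sample rate $a_n$.

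## 5. Discussion

We have identified the distributions for which the validation set approach is consistent, shown that no other validation loss can replace the check loss, and given a dual rule that works throughout the class (C2). Lemma 2.2 uses only convexity and smoothness of the limit risk, so it applies to other estimators as well. For quadratic training and validation risks, it says that their Hessians must be proportional.

Our results are for fixed $p$, and (C2) imposes a common rate in all directions. Theorem 2.3 concerns a single split. Theorem 3.2 shows that some condition on the risk is still needed when $B\to\infty$, but the exact condition in that case remains open.

## Appendix A. Proofs

We write $m=n_c$ and $\psi(t)=q-I(t<0)$. The positive constants $c$ and $C$ may change from line to line.

### A.1. Proof of Lemma 2.1

*Limit risks.* Put $\alpha_1=2/K$ and $\alpha_2=2K$. By (C2), $\alpha_1\le t\Gamma'(t)/\Gamma(t)\le\alpha_2$ almost everywhere on $(0,t_0]$. Hence

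$$\lambda^{\alpha_1}\le\Gamma(\lambda t)/\Gamma(t)\le\lambda^{\alpha_2}\qquad(\lambda\ge1,\ 0<\lambda t\le t_0). \tag{A.1}$$

Let $G_m(t|x)=\sqrt m\{F(a_mt|x)-q\}$. For large $m$ and almost every $|t|\le t_0/a_m$, (C2) and (A.1) give

$$K^{-1}\min_{k=1,2}|t|^{\alpha_k-1}\le G_m'(t|x)\le K\max_{k=1,2}|t|^{\alpha_k-1}. \tag{A.2}$$

For larger $|t|$ we have $|G_m|\le\sqrt m\le|t|^{\alpha_2}/\Gamma(t_0)$. Thus $|G_m(t|x)|\le C(1+|t|^{\alpha_2})$ for all $t$.

We have

$$R_m(u)=E\int_0^{x'u}G_m(t|x)\,dt\ge0,\qquad \nabla R_m(u)=E\{xG_m(x'u|x)\}.$$

By (C1) and the growth bound, large values of $\|x\|$ contribute uniformly little when $u$ lies in a compact set. By (A.2), the gradients are therefore locally bounded and asymptotically equicontinuous. The Arzelà–Ascoli theorem gives subsequential limits in the local $C^1$ sense.

Let $k(t)$ be the lower bound in (A.2). By Fatou's lemma,

$$(u-v)'\{\nabla R_\infty(u)-\nabla R_\infty(v)\}\ge E\Big\{x'(u-v)\int_{x'v}^{x'u}k(t)\,dt\Big\}.$$

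The right side is positive for $u\ne v$, which proves strict convexity. Taking $v=0$ shows that the slope along each ray tends to infinity. For a convex function this implies superlinear growth.

*Fits.* Put

$$Z_m(u)=\frac{\sqrt m}{a_m}\{L_c(\beta+a_mu)-L_c(\beta)\},\qquad W_m=\frac1{\sqrt m}\sum_{i\in\mathcal C}x_i\psi(\epsilon_i).$$

The check loss satisfies $0\le\rho_q(\epsilon-t)-\rho_q(\epsilon)+t\psi(\epsilon)\le|t|I(|\epsilon|\le|t|)$. So $Z_m(u)+W_m'u$ has mean $R_m(u)$ and variance at most $E\{(x'u)^2I(|\epsilon|\le a_m|x'u|)\}$, which tends to zero.

Convex random functions that converge pointwise in probability to a finite deterministic limit do so uniformly on compact sets (Pollard, 1991). Hence, uniformly on compact sets,

$$Z_m(u)=R_\infty(u)-W_m'u+o_P(1). \tag{A.3}$$

Also $W_m\to W$ in distribution. Under locally uniform convergence, minimizers of convex functions converge whenever the limit has a unique minimizer. Therefore $\hat u_M=(\hat\beta^M-\beta)/a_m$ converges in distribution to $u_M(W)$, jointly with $W_m$ and over $M\supseteq M^*$.

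*Scores.* The same calculation on the validation set gives, uniformly on compact sets,

$$\frac{\sqrt{mn_v/n}}{a_m}\{L_v(\beta+a_mu)-L_v(\beta)\}=\sqrt\theta\,R_\infty(u)-\sqrt{1-\theta}\,U_n'u+o_P(1).$$

Here $U_n=n_v^{-1/2}\sum_{i\in\mathcal V}x_i\psi(\epsilon_i)$ is independent of the training data and converges in distribution to $U$. This proves (3).

Let $\theta=1$ and let $M$ be under-specified. Then $\|\hat u_M\|\to\infty$ by (C3). By convexity, the left side of (3) is at least $\min_{\|u\|=T}R_\infty(u)+o_P(1)$ for every $T>0$. Let $T\to\infty$. ∎

### A.2. Proof of Lemma 2.2

Let $\Phi$ be the convex conjugate of $R_\infty$. It is also nonnegative, continuously differentiable, strictly convex and superlinear, with $\Phi(0)=0$. Its gradient is the inverse of $\nabla R_\infty$ (Rockafellar, 1970, Theorem 26.6), and $D=\Phi\circ\nabla R_\infty$. By (4), (c) implies (a), and clearly (a) implies (b).

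Assume (b), and put $T=S\circ\nabla\Phi$. Let $v\ne0$ and let $V$ be the line through $\nabla\Phi(v)$. If $(w-v)'\nabla\Phi(v)=0$, the first-order condition gives $u_V(w)=\nabla\Phi(v)$. Since $u_{\mathbb R^p}(w)=\nabla\Phi(w)$, we obtain

$$(w-v)'\nabla\Phi(v)=0\quad\Longrightarrow\quad T(w)\ge T(v). \tag{A.4}$$

Now let $\Phi(v)=\Phi(w)=r>0$. In a plane containing $v$ and $w$, divide the angle between them into $N$ equal parts by unit vectors $e_0,\dots,e_N$. Set $v_0=v$ and

$$v_{k+1}=\frac{v_k'\nabla\Phi(v_k)}{e_{k+1}'\nabla\Phi(v_k)}\,e_{k+1}.$$

Then $(v_{k+1}-v_k)'\nabla\Phi(v_k)=0$.

On the compact set $\mathcal A=\{r\le\Phi\le r+1\}$, the gradient is bounded and $z'\nabla\Phi(z)\ge\Phi(z)\ge r$. So for large $N$, and as long as $v_k\in\mathcal A$, the denominator is bounded away from zero and $\|v_{k+1}-v_k\|\le C/N$. Convexity and uniform continuity of $\nabla\Phi$ near $\mathcal A$ give

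$$0\le\Phi(v_{k+1})-\Phi(v_k)=o(1/N)$$

uniformly in $k$. Thus the whole path stays in $\mathcal A$, and $\Phi(v_N)\to r$.

The point $v_N$ lies on the ray through $w$, along which $\Phi$ is strictly increasing, so $v_N\to w$. By (A.4) and continuity, $T(w)\ge T(v)$. By symmetry, $T(w)=T(v)$. Hence $T=\varphi\circ\Phi$ for some function $\varphi$. A tangent line to a level set of $\Phi$ meets all higher level sets, so (A.4) and continuity show that $\varphi$ is nondecreasing. This proves (c).

For the last assertion, note that both $R_\infty$ and $D$ increase strictly and continuously from $0$ to $\infty$ along each ray. So if either is a function of the other, that function is an increasing homeomorphism of $[0,\infty)$.

If $R_\infty$ is homothetic, then $R_\infty(\lambda u)$ depends only on $\lambda$ and $R_\infty(u)$. Differentiating at $\lambda=1$ shows that $D$ is a function of $R_\infty$.

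Conversely, let $R_\infty=\varphi\circ D$. For $u\ne0$, the function $r(\tau)=R_\infty(e^\tau u)$ solves $\dot r=r+\varphi^{-1}(r)$. The right side is positive and continuous, so separation of variables determines $r(\tau)$ from $r(0)$. Hence $R_\infty$ is homothetic. ∎

### A.3. Proof of Theorem 2.3

It suffices to work along the subsequences of Lemma 2.1. Let $M\supsetneq M^*$ and $j\in M\setminus M^*$. If $u_M(W)=u_{M^*}(W)$, then $W_j=\partial_jR_\infty(u_{M^*}(W))$. The right side depends only on the coordinates of $W$ in $M^*$, so this event has probability zero. By (4) and uniqueness of the maximizer,

$$u_M(W)\ne u_{M^*}(W)\quad\text{and}\quad D(u_M(W))>D(u_{M^*}(W))\quad\text{almost surely}. \tag{A.5}$$

*Sufficiency.* By Lemma 2.2, the strict inequality in (A.5) also holds with $R_\infty$ in place of $D$. Lemma 2.1 with $\theta=1$ then excludes each of the finitely many wrong models.

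*Necessity.* Suppose first that $\theta<1$ along some subsequence. Take $\beta=(1,0,\dots,0)'$ and let $M$ be the full model. Given $W$, the difference between the limits (3) for $M$ and $M^*$ is a nondegenerate normal variable, by (A.5). It is negative with positive probability.

Suppose next that $n_v/n\to1$ and some limit risk is not homothetic. Lemma 2.2 gives a line $V$ and a vector $w$ with

$$R_\infty(u_{\mathbb R^p}(w))<R_\infty(u_V(w)).$$

By continuity this holds on an open set of $w$, which has positive probability under the law of $W$. Choose an invertible $A$ whose first row spans $V$, use the covariates $Ax$, and take $\beta=(1,0,\dots,0)'$. The true model now corresponds to $V$. By (3), the full model has a strictly smaller score with probability bounded away from zero along the subsequence. ∎

### A.4. Proof of Theorem 3.1

By (A.2), every subsequence of $G_m$ has a further subsequence converging locally uniformly to a continuous, strictly increasing $G_\infty$. By (A.1), the ratio of consecutive values of $a_{n_c}$ tends to one. Every sequence $t\downarrow0$ is therefore asymptotically equivalent to a sequence of such values. Hence (5) holds if and only if every $G_\infty$ satisfies

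$$G_\infty(\lambda)G_\infty(\mu)=G_\infty(1)G_\infty(\lambda\mu)\qquad(\lambda>0,\ \mu\ne0). \tag{A.6}$$

Under (A.6), $G_\infty(\lambda)/G_\infty(1)$ is continuous and multiplicative, so it equals $\lambda^\alpha$ for some $\alpha>0$. Then $G_\infty(\lambda\mu)=\lambda^\alpha G_\infty(\mu)$. Consequently $R_\infty(u)=E\int_0^{x'u}G_\infty(t)\,dt$ is positively homogeneous, and Theorem 2.3 gives consistency.

Conversely, let $x$ be uniform on the two coordinate vectors of $\mathbb R^2$. Then $\nabla R_\infty(u)=\frac12(G_\infty(u_1),G_\infty(u_2))'$. Consistency makes $R_\infty$ homothetic, so its gradients at $(\mu,1)$ and $(\lambda\mu,\lambda)$ are parallel. This is (A.6). ∎

### A.5. Repeated splits

Write $R_\ell(\delta)=E\{\ell(x'(\beta+\delta),y)-\ell(x'\beta,y)\}$.

**Lemma A.1.** *Let $\beta$ be fixed, let $x$ have finite support and satisfy (C1), and let $y$ be bounded. Suppose $f(t|x)$ lies between two positive constants near zero. Then all fits are bounded by a constant.*

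*Suppose also that $\ell$ is locally Lipschitz and $|R_\ell(\delta)|\le C\|\delta\|^2$ on bounded sets. For $M\supset M^*$, put*

$$h=m\{R_\ell(\hat\beta^M-\beta)-R_\ell(\hat\beta^{M^*}-\beta)\},$$

*and let $\bar\Delta$ be $m$ times the averaged score of $M$ minus that of $M^*$. Then*

$$Eh^2\le C,\qquad E\bar\Delta=Eh,\qquad \operatorname{Var}\bar\Delta\le C(B^{-1}+m/n_v).$$

*Proof.* The least-norm fit lies in the span of the observed covariate vectors of its model. Within that span the minimizers form a polytope. Each vertex interpolates observations whose covariates form a basis of the span. There are finitely many such bases and $y$ is bounded, so the fits are bounded.

Let $M\supseteq M^*$ and let $t>0$ be small. If $\|\hat\beta^M-\beta\|>t$, convexity gives $L_c(\beta+\delta)\le L_c(\beta)$ for some $\delta$ with $\|\delta\|=t$, whereas $R(\delta)\ge ct^2$. The variable

$$\sup_{\|\delta\|\le t}|L_c(\beta+\delta)-L_c(\beta)-R(\delta)|$$

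has mean at most $Ct/\sqrt m$, by symmetrization and contraction. Replacing one observation changes it by at most $Ct/m$. The bounded differences inequality gives

$$P(\|\hat\beta^M-\beta\|>t)\le Ce^{-cmt^2};$$

see Boucheron et al. (2013) for these three inequalities. Since the fits are bounded, all moments of $\sqrt m\|\hat\beta^M-\beta\|$ are bounded in $m$. Thus $Eh^2\le C$.

For one split, $m$ times the score difference has conditional mean $h$ given the training data. Its expected conditional variance is at most

$$Cm^2E\|\hat\beta^M-\hat\beta^{M^*}\|^2/n_v\le Cm/n_v.$$

The statistic $h$ is symmetric in the training observations. So its values on two training sets sharing $k$ observations have covariance at most $(k/m)\operatorname{Var}h$ (Hoeffding, 1948, Theorem 5.1). The expected overlap is $m^2/n$, and the variance bound follows. ∎

If $\limsup Eh\le-c<0$, Cantelli's inequality now gives

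$$P(\hat M=M^*)\le P(\bar\Delta\ge0)\le C/(C+B)+o(1). \tag{A.7}$$

In the next two proofs $a_m\asymp m^{-1/2}$, so Lemma 2.1 holds with $m^{-1/2}$ in place of $a_m$. Since $Eh^2\le C$, convergence of $h$ in distribution implies convergence of its mean.

### A.6. Proof of Theorem 3.2

*One scale.* Fix $\kappa\in(0,1/8)$. Let $z$ equal $z_1=(1,1)'$ with probability $\pi_1=1-\kappa$ and $z_2=(2,1)'$ with probability $\pi_2=\kappa$. For an odd function $G$ with slopes in $[\kappa,1/\kappa]$, put $\Psi(t)=\int_0^tG$.

Consider the limit problem with risk $E\Psi(z'u)$ and score $W=\sum_k\sqrt{\pi_k}\,\zeta_kz_k$, where $\zeta_1,\zeta_2$ are independent $N(0,q(1-q))$. Let $e(G)$ be the expected risk of $u_{\{1,2\}}(W)$ minus that of $u_{\{1\}}(W)$. Both risks are at most $C_\kappa\|W\|^2$, so $e$ is continuous under locally uniform convergence of $G$.

Let $G_0$ have slope $\kappa$ on $[-1,1]$ and slope $1/\kappa$ elsewhere. Then $\Psi(t)\le\kappa\{1+G_0(t)^2\}/2$. The full fit satisfies $G_0(z_k'u)=\zeta_k/\sqrt{\pi_k}$. Its risk is therefore at most $\kappa(1+\zeta_1^2+\zeta_2^2)/2$, with mean at most $\kappa$.

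The fit $(v,0)'$ of the smaller model solves

$$(1-\kappa)G_0(v)+2\kappa G_0(2v)=W_1.$$

The left side is less than one at $v=2/3$. So $|W_1|\ge1$ implies $|2v|\ge4/3$, and the risk is then at least $\kappa\Psi(4/3)\ge1/18$. Since $\operatorname{Var}W_1\ge q(1-q)$, we can fix $\kappa$ so small that $e(G_0)<0$.

*All scales.* For $\Lambda>1$, let $G$ be odd, with slope $\kappa$ when $\Lambda^{2k-1}<|t|\le\Lambda^{2k}$ and slope $1/\kappa$ when $\Lambda^{2k}<|t|\le\Lambda^{2k+1}$, for $k\in\mathbb Z$. As $\Lambda\to\infty$, $G\to G_0$ locally uniformly. Fix $\Lambda$ with $e(G)<0$.

Put $G^{[s]}(t)=sG(t/s)$, and note that $G^{[\Lambda^2s]}=G^{[s]}$. By continuity there are $s_0>1$ and $c>0$ with $e(G^{[s]})\le-c$ for all $s\in[1,s_0]$.

Let the error distribution function be $q+G$, truncated to $[0,1]$. Choose $J$ with $s_0^{J-1}\ge\Lambda^2$, and probabilities $\omega_j\propto s_0^{2j}$ for $j=1,\dots,J$. The covariate $x\in\mathbb R^{2J}$ consists of $J$ blocks of length two. With probability $\omega_j$, block $j$ is distributed as $z$ and the other blocks are zero. Take $\beta=(1,0,\dots,1,0)'$.

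The check loss separates over the blocks. After rescaling the coefficients of block $j$ by $\sqrt{\omega_jm}$, its risk and limiting score are those of the one-scale problem with $G^{[s]}$, where $s=\sqrt{\omega_jm}$. These $J$ values of $s$ form a geometric progression with ratio $s_0$ that spans a factor of at least $\Lambda^2$. For every $m$, one of them thus lies in $\Lambda^{2k}[1,s_0]$ for some $k$.

Every subsequence has a further subsequence on which this index $j$ is constant and the rescaled risks of all blocks converge. For $M=M^*\cup\{2j\}$, Lemmas 2.1 and A.1 then give $Eh\to e(G^{[s]})\le-c$ for some $s\in[1,s_0]$. Now (A.7) applies, with a constant that does not depend on the subsequence. ∎

### A.7. Proof of Theorem 3.3

*Sufficiency.* We may take $\ell(t,y)=\rho_q(y-t)$. Limit risks of regular models are quadratic. By passing to subsequences, assume that $B$ is constant or tends to infinity. For constant $B$, apply Theorem 2.3 to each split.

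Let $B\to\infty$. For an over-specified model, $Eh$ has a positive limit by (A.5), and $\operatorname{Var}\bar\Delta\to0$. For an under-specified model, the score difference in each split equals $R(\hat\beta^M-\beta)+o(1)$ in $L_1$, and $R(\hat\beta^M-\beta)\ge c$. Both kinds of model are therefore excluded.

*Necessity, step 1: the quantile minimizes the expected loss.* Let $Y$ have a continuous, compactly supported density that is positive at its $q$th quantile $\xi$. Suppose that $E\ell(t,Y)<E\ell(\xi,Y)$ for some $t$.

Fix $0<\kappa<\min(q,1-q)$. With probability $\kappa$, let $x=(1,1)'$ and let $y$ be distributed as $Y$. Otherwise let $x=(1,0)'$, and let $y$ have a density of the same kind, with quantile $t$ and support in $[t-\eta,t+\eta]$. This model is regular, and $\{1\}$ is under-specified.

The fit of $\{1\}$ is a sample quantile of the responses, so it lies in $[t-\eta,t+\eta]$ with probability tending to one. Its averaged score minus that of $M^*$ is then within $C\eta+o(1)$, in $L_1$, of the negative number $\kappa\{E\ell(t,Y)-E\ell(\xi,Y)\}$. For small $\eta$ this contradicts consistency. Hence $\xi$ minimizes $E\ell(\cdot,Y)$.

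*Step 2: the form of the loss.* We derive the representation of Thomson (1979) under our assumptions. Given $y_1<t<y_2$, laws as in step 1 with quantile $t$ and a common compact support can converge weakly to the law with masses $q$ at $y_1$ and $1-q$ at $y_2$. So $t$ minimizes $q\ell(\cdot,y_1)+(1-q)\ell(\cdot,y_2)$, and this function is constant on $[y_1,y_2]$. For $y_1\le t_1<t_2\le y_2$, therefore,

$$\frac{\ell(t_2,y_1)-\ell(t_1,y_1)}{1-q}=-\frac{\ell(t_2,y_2)-\ell(t_1,y_2)}{q}.$$

The common value depends on neither $y_1$ nor $y_2$, and it is additive over adjacent intervals. It thus equals $g(t_2)-g(t_1)$ for a locally Lipschitz $g$, and

$$\ell(t,y)=\{I(y<t)-q\}\{g(t)-g(y)\}+\ell(y,y).$$

*Step 3: $g$ is affine.* In a regular model,

$$R_\ell(\delta)=E\int_0^{x'\delta}\{F(t|x)-q\}\,g'(x'\beta+t)\,dt,$$

so Lemma A.1 applies. If $g$ is differentiable at each value of $x'\beta$, then $R$ and $R_\ell$ are locally quadratic, with matrices

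$$H=E\{f(0|x)xx'\},\qquad H_g=E\{g'(x'\beta)f(0|x)xx'\}.$$

Suppose $g$ is not affine. Being absolutely continuous, it has distinct derivatives $\gamma_1,\gamma_2$ at two nonzero points $s_1,s_2$. Put $z_k=(s_k,1)'$ and $\beta=(1,0)'$.

Consider first $H=\sum_kz_kz_k'$ and $H_g=\sum_k\gamma_kz_kz_k'$, with limit risk $u'Hu/2$. Let $\Delta(w)$ be the value of $u'H_gu/2$ at $u_{\{1,2\}}(w)$ minus its value at $u_{\{1\}}(w)$. This is a quadratic form in $w$. In the coordinates $(z_1'u,z_2'u)$, the smaller fit is the orthogonal projection of the full fit onto $(s_1,s_2)$. Choose $w$ so that the full fit is $(s_1,s_2)+\tau(s_2,-s_1)$. Then

$$\Delta(w)=\tau s_1s_2(\gamma_1-\gamma_2)+O(\tau^2),$$

which is negative for a suitable small $\tau$. The set $\{\Delta<0\}$ is open, so it contains a vector $w$ at whose first coordinate $g$ is differentiable.

Now let $x$ take the values $z_1,z_2,w$ with probabilities $\kappa,\kappa,1-2\kappa$. Let the corresponding values of $f(0|x)$ be $1/\kappa,1/\kappa,\kappa$. As $\kappa\to0$, the matrices $H$ and $H_g$ tend to those just considered, and $\Sigma\to ww'$. For the full model, $\lim_nEh$ is a continuous function of these three matrices, so it tends to $q(1-q)\Delta(w)<0$. For a small fixed $\kappa$, (A.7) contradicts consistency.

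Thus $g$ is affine, and $\ell=c\rho_q(y-t)+\ell(y,y)$. Step 1 excludes $c<0$, and all models tie if $c=0$. ∎

### A.8. Proof of Theorem 4.1

Work along a subsequence as in Lemma 2.1. Applied to the validation sample, that lemma gives $\tilde\beta-\beta=O_P(a_{n_v})$. By (A.1), $a_{n_v}/a_m\to0$. Hence $\tilde u=(\tilde\beta-\beta)/a_m\to0$ in probability.

Define the affine function

$$A_M(u)=\frac{\sqrt m}{a_m}\Big\{\frac1m\sum_{i\in\mathcal C}\hat d_i^M\big(y_i-x_i'(\beta+a_mu)\big)-L_c(\beta)\Big\}.$$

Since $\rho_q(t)=\max_{d\in[q-1,q]}dt$, we have $A_M\le Z_m$. Strong duality gives equality at $\hat u_M$. Minimizing (6) is the same as minimizing $-A_M(\tilde u)$.

Let $M\supseteq M^*$. The dual constraints make $A_M$ constant on $M$, so $A_M(0)=\min_MZ_m$. The slope of $A_M$ is a subgradient of $Z_m$ at $\hat u_M=O_P(1)$, and is therefore $O_P(1)$ by (A.3). By (A.3) and (4), jointly over these models,

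$$-A_M(\tilde u)\xrightarrow{d}D(u_M(W)).$$

Thus (A.5) excludes every over-specified model.

Let $M$ be under-specified. Write $\hat u_M=\tilde u+\tau e$ with $\|e\|=1$, so that $\tau\to\infty$ in probability by (C3). Put $k(t)=Z_m(\tilde u+te)$ and fix $T>0$. When $\tau\ge T+1$, the slope of $A_M$ in direction $e$ is at least $k(T+1)-k(T)$, because $A_M$ supports the convex function $k$ at $\tau$. Also $A_M(\tilde u+Te)\le k(T)$. Therefore

$$
\begin{aligned}
-A_M(\tilde u)&\ge T\{k(T+1)-k(T)\}-k(T)\\
&=T\{R_\infty((T+1)e)-R_\infty(Te)\}-R_\infty(Te)+o_P(1)\\
&\ge\min_{\|u\|=T}D(u)+o_P(1).
\end{aligned}
$$

The equality follows from (A.3), in which the terms involving $W_m'e$ cancel. The last minimum tends to infinity with $T$, since $D=\Phi\circ\nabla R_\infty$. Hence $-A_M(\tilde u)\to\infty$ in probability, while $-A_{M^*}(\tilde u)=O_P(1)$. ∎
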